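# A Complexity Trichotomy for Bound-Founded Answer Set Programming over Presburger-Definable Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The many-sorted Bound-founded Logic of Here-and-There ($\mathrm{HT}_b$) describes hybrid Answer Set Programming (ASP) systems by attaching an order to each numeric domain. We classify the complexity of stable model existence for ground programs with linear constraints, for every fixed finite family of Presburger-definable ordered domains. For normal programs, the problem is NP-complete if all orders are trivial. It is NEXP-complete if some product of two domains has an infinite antichain and some domain has down-sets of unbounded size. It is $\Sigma_2^p$-complete otherwise. In particular, over unbounded integers, the semantics underlying *clingcon*, *flingo* and *clingo*[DL] each stay within $\Sigma_2^p$, while mixing them in founded three-variable constraints gives NEXP-completeness and can force doubly exponential values. We identify forms of integration that avoid this jump, and show that the recently proposed founded semantics for difference constraints is $\Sigma_2^p$-complete.

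## 1 Introduction

Hybrid ASP systems disagree on what justifies the value of an integer variable. In *clingcon* [4] and *flingo* [5], no value is preferred to another, whereas *clingo*[DL] [6] returns minimal values. Building on founded bounds [3] and their logical reconstruction [2], Cabalar et al. [1] explain these differences in a many-sorted logic $\mathrm{HT}_b$, where each sort carries an arbitrary partial order. They propose a fully founded semantics for difference constraints, and they offer their logic as a basis for integrating the semantics of different systems with linear constraints. This raises a question that any implementation has to face: which combinations of ordered domains stay within the reach of ASP solvers?

We answer this question for all orders definable in Presburger arithmetic, on integers or on tuples of integers. Two properties of a fixed finite family of sorts decide the matter. The family is *wide* if the product of two of its domains has an infinite antichain. It is *deep* if, in one of its domains, there is no finite bound on the number of elements below an element. If both properties hold, stable model existence for ground normal programs with linear constraints is NEXP-complete, already with three variables per constraint. If either fails, every consistent theory has a stable model of polynomial bit size. The problem for normal programs is then NP-complete if all orders are trivial, and $\Sigma_2^p$-complete otherwise.

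To see where the jump comes from, consider the program

$$
x\ge 1 \qquad 2y\ge x \qquad w\leftarrow 2y\ge x+1 \qquad y=x\leftarrow w \qquad \bot\leftarrow\neg w .
$$

Its models make $w$ true and have $x=y=n$ for some $n\ge1$. If both variables are unordered, all these models are stable. If both are minimized, only the one with $n=1$ is stable. Now let $x$ be unordered and $y$ minimized. A smaller valuation must keep $x$, and it avoids deriving $w$ exactly when $2y=x$. So the stable models are those with $n$ odd. Minimization has become a universal quantifier over the integers, with an unbounded parameter. A wide family supplies the parameter, and a deep family supplies the quantifier.

Consequently, the sorts of *clingcon* and *clingo*[DL] are harmless in isolation and NEXP-complete together, once founded linear atoms may mix them. The restricted combination in [1, Section 6] stays in $\Sigma_2^p$, and so do several more liberal ones. Throughout, integers are unbounded, as in the semantics of [1].

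We are not aware of an earlier complexity classification for $\mathrm{HT}_b$. In propositional ASP, normal programs are NP-complete [7], and disjunction [8] or recursive nonmonotone aggregates [9] lead to $\Sigma_2^p$. Our lower bounds use the saturation technique of [8]. The complexity of strong equivalence over unordered domains is studied in [10]. Limit Datalog with disjunction and negation [11] also combines bounds with stable models, but concerns non-ground programs and the two orders given by minimum and maximum. The source of our NEXP-hardness is the $\exists\forall$ fragment of Presburger arithmetic [12, 13]. Our contribution is to determine exactly which orders let stable models simulate this fragment. We also use ideas on infinite cliques [15] and on affine solutions of parametric integer programs [14], as indicated where they occur.

Section 2 fixes the logic, and Section 3 analyzes definable orders. Sections 4 and 5 prove the main upper and lower bounds. Section 6 assembles the trichotomy, Section 7 applies it to hybrid ASP systems, and Section 8 concludes.

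## 2 Many-sorted $\mathrm{HT}_b$ with linear constraints

**Syntax.** A *sort* is a non-empty set $D\subseteq\mathbb Z^r$ with a partial order $\preceq$, both definable in Presburger arithmetic. It is *scalar* if $r=1$. We fix a finite set $\mathcal S$ of sorts, which is not part of the input. A variable $X$ of sort $(D,\preceq)$ has *coordinates* $X[1],\dots,X[r]$.

An *atom* is a linear inequality over coordinates, with integer coefficients and constant written in binary. Its *arity* is the number of coordinates it mentions. The *complement* $\overline c$ of an atom $c$ of the form $f\le d$ is $f\ge d+1$. We write $\mathit{def}(X)$ for the atom $0\cdot X[1]\le0$. Propositional variables are always available. They have a one-element domain and occur only in the atom $\mathit{def}(p)$, written $p$.

Formulas are built from atoms and $\bot$ with $\wedge,\vee,\to$, and $\neg\varphi$ abbreviates $\varphi\to\bot$. A *theory* is a finite set of formulas. A *normal program* consists of rules $a\leftarrow b_1,\dots,b_n$, read as implications, where $a$ is an atom or $\bot$ and each $b_i$ is an atom preceded by at most two negations. An equation in a head abbreviates two rules for each coordinate.

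**Semantics.** We follow [1]. A *valuation* is a partial map that sends variables to elements of their domains. It satisfies an atom if it defines all variables of the atom and makes the inequality true. We write $h\le t$ if $\mathit{dom}(h)\subseteq\mathit{dom}(t)$ and $h(X)\preceq t(X)$ for all $X\in\mathit{dom}(h)$. This is the inclusion of downward closures used in [1]. We write $h<t$ if moreover $h\ne t$. For $h\le t$:

1. $\langle h,t\rangle\models c$ for an atom $c$ iff both $h$ and $t$ satisfy $c$;
2. $\bot$, $\wedge$ and $\vee$ are interpreted as usual;
3. $\langle h,t\rangle\models\varphi\to\psi$ iff, for both $v\in\{h,t\}$, $\langle v,t\rangle\models\varphi$ implies $\langle v,t\rangle\models\psi$.

In particular, the truth of a negated atom depends only on $t$. A valuation $t$ is a *model* of $\Gamma$ if $\langle t,t\rangle\models\Gamma$. It is *stable* if, in addition, no $h<t$ has $\langle h,t\rangle\models\Gamma$. A theory is *consistent* if it has a stable model.

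Stable models define only variables that occur in the theory, so we ignore all others. Once its domain is known, we identify a valuation with the integer vector of its coordinates.

**Presburger arithmetic.** For a Boolean combination $\varphi(x,\mathbf y)$ of linear inequalities, where $x$ is a single variable, let

$$
U(\varphi)=\{n\in\mathbb N\mid \varphi(n,\mathbf y)\text{ has no solution over }\mathbb N\}.
$$

We use the following known results.

- **(F1)** Every definable set is a Boolean combination of linear inequalities and congruences. It is also, effectively, a finite union of sets $\{c+Pz\mid z\in\mathbb N^d\}$ with integral $c$ and $P$ [16]. Satisfiability of quantifier-free formulas is in NP [17].
- **(F2)** Let $A$ be an integer matrix with $n$ columns and subdeterminants of absolute value at most $\Delta$. If the polyhedron $\{y\mid Ay\le c\}$ contains an integer point, then each of its points is within $\ell_\infty$-distance $n\Delta$ of one of its integer points [18], [19, Theorem 17.2].
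- **(F3)** Truth of $\exists^*\forall^*$ sentences is in NEXP [13], [14, Corollary 3.3]. It is NEXP-hard already with one existential variable [12] (see also [14, Section 3]). Equivalently, deciding $U(\varphi)\neq\emptyset$ is NEXP-hard.

We also need the standard decomposition of integer points of polyhedra (cf. [19, Chapter 17]) in the following form. Its bound does not depend on the number of inequalities.

**Lemma 1.** *Let $F$ be a finite set of inequalities $f\le c$ in $n$ unknowns, with integer coefficients bounded in absolute value by $B\ge1$ and integer constants bounded by $C\ge1$. Let $m\ge1$ and $t\in\mathbb Z^n$.*

*Then $t=b+\sum_{i=1}^d\lambda_ip_i$ with $d\le n$, $\lambda_i\in\mathbb N$ and $b,p_i\in\mathbb Z^n$, where*

1. *the entries of $b$ and of each $p_i$ have absolute value at most $(nm+2)(nB)^nC$;*
2. *the $p_i$ are non-zero, divisible by $m$, and lie in a common closed orthant;*
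3. *for each $f\le c$ in $F$, the numbers $f(p_i)$ are all non-negative or all non-positive;*
4. *every $b+\sum_i\mu_ip_i$ with $\mu_i\in\mathbb N$ satisfies the same inequalities of $F$ as $t$.*

*Proof.* Add to $F$ the inequality $y\le0$ for each unknown $y$. Consider the polyhedron given by the inequalities that $t$ satisfies and the complements of the others. It lies in an orthant, so it is pointed. By Carathéodory's theorem, $t=u+\sum_{i\le d}\nu_ir_i$ with $d\le n$, where $u$ is a convex combination of vertices, $\nu_i\ge0$, and the $r_i$ span extreme rays. By Cramer's rule, $u$ is bounded by $2C(nB)^n$, and the $r_i$ can be chosen integral and bounded by $(nB)^n$. Put $p_i=mr_i$, $\lambda_i=\lfloor\nu_i/m\rfloor$ and $b=t-\sum_i\lambda_ip_i$. Then $b=u+\sum_i(\nu_i-m\lambda_i)r_i$ lies in the polyhedron and the $p_i$ lie in its recession cone. All four claims follow. ∎

## 3 Presburger-definable ordered domains

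A sort is *discrete* if its order is the identity $\mathit{id}$. It is *deep* if no finite number bounds the sizes of all down-sets $\{d'\mid d'\preceq d\}$. We call $\mathcal S$

- *discrete* if all its sorts are discrete;
- *deep* if one of its sorts is deep;
- *wide* if $D\times D'$, ordered componentwise, has an infinite antichain for two of its sorts, possibly the same one.

For example, $\{(\mathbb Z,\mathit{id})\}$ is wide but not deep. The family $\{(\mathbb N,\le)\}$ is deep but, by Dickson's lemma, not wide. The family $\{(\mathbb Z,\le)\}$ is both, because the pairs $(n,-n)$ form an antichain.

Recall that in a *well partial order*, every infinite sequence has indices $i<j$ with $d_i\preceq d_j$.

**Lemma 2.** *Let $\mathcal S$ not be wide. Then all its orders are well partial orders, or all their converses are.*

*Proof.* No sort has an infinite antichain. If both alternatives fail, Ramsey's theorem gives an infinite strictly descending chain $(d_i)$ in some sort and an infinite strictly ascending chain $(d'_i)$ in some sort. The pairs $(d_i,d'_i)$ form an antichain. ∎

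For each sort, fix quantifier-free definitions of $D$ and of the relation ${\preceq}\subseteq D\times D$. We call the inequalities occurring in them *defining inequalities*. Those of $\preceq$ have the form $f(x)+g(y)\le c$ with linear forms $f,g$, and we close this set under exchanging $x$ and $y$. Let $m$ be a common multiple of all moduli. Whether $x\in D$, $x\preceq y$ or $y\preceq x$ holds is then determined by the residues modulo $m$ and the truth values of the defining inequalities.

Let $u,v\in\mathbb Z^r$ with $v\equiv0\pmod m$. A pair $(x,y)$ is *generic for* $(u,v)$ if $x\equiv y\equiv u\pmod m$ and, for each defining inequality of $\preceq$,

$$
f(x)+g(y)\le c\quad\text{iff}\quad \bigl(g(v),\,f(v),\,f(u)+g(u)-c\bigr)\le_{\mathrm{lex}}(0,0,0).
$$

Two observations are immediate.

- **(G1)** All generic pairs for $(u,v)$ agree on whether $x\preceq y$ and on whether $y\preceq x$.
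- **(G2)** For every sufficiently large $i$, the pair $(u+iv,u+jv)$ is generic for all but finitely many $j\in\mathbb N$.

The first step of the next proof, which moves an infinite clique onto a ray, is an idea found in [15]. The second step uses the order to obtain an entire arithmetic progression.

**Lemma 3.** *Let $(D,\preceq)$ be a sort with an infinite antichain. Then it has an antichain $\{b+nv\mid n\in\mathbb N\}$ with $v\ne0$.*

*Proof.* Take distinct elements $a_1,a_2,\dots$ of an antichain. After passing to a subsequence, they are congruent modulo $m$ and satisfy the same defining inequalities of $D$. We may also assume that each linear form in the defining inequalities of $D$, and each of the forms $f,g$ above, is constant or strictly monotone along the sequence.

Put $u=a_1$ and $v_0=a_2-a_1$. The sign of a form at $v_0$ is its direction along the sequence. Hence all $u+iv_0$ with $i\in\mathbb N$ satisfy the same defining inequalities of $D$ as $u$, and lie in $D$. Moreover, $(a_k,a_l)$ is generic for $(u,v_0)$ when $k$ is large and $l$ is large relative to $k$. By (G1), generic pairs are incomparable.

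By (G2), there is $i_0$ such that each element of $R=\{u+iv_0\mid i\ge i_0\}$ is comparable with only finitely many elements of $R$. So every element of $R$ lies above a minimal element of $R$, and each minimal element lies below only finitely many. Thus the set of $i$ for which $u+iv_0$ is a minimal element of $R$ is infinite. It is definable, so it contains an infinite arithmetic progression. Distinct minimal elements are incomparable. ∎

**Lemma 4.** *Let $(D,\preceq)$ be a sort.*

1. *If it is not deep, there are finitely many rational affine maps such that, whenever $x\preceq y$, one of them sends $y$ to $x$.*
2. *If it is deep, there are $a,a',e,e',q\in\mathbb Z^r$, where $q$ has a positive entry, such that*
$$
a+Ma'+iq\ \preceq\ e+Me'\qquad\text{for all integers }0\le i\le M.\tag{1}
$$

*Proof.* By (F1), $\preceq$ is a finite union of sets $\{(c_1+P_1z,\,c_2+P_2z)\mid z\in\mathbb N^d\}$.

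Suppose that $\ker P_2\subseteq\ker P_1$ over $\mathbb Q$ for each of them. Then $P_1=GP_2$ for a rational matrix $G$, and all pairs $(x,y)$ in that set satisfy $x=c_1+G(y-c_2)$. So the first conclusion holds, and the sort is not deep.

Otherwise, for one of the sets there is an integer vector $z$ with $P_2z=0$ and $q=P_1z\ne0$. Replacing $z$ by $-z$ if needed, $q$ has a positive entry. Write $z=z^+-z^-$ with $z^+,z^-\in\mathbb N^d$. The vectors $Mz^-+iz=(M-i)z^-+iz^+$ are non-negative. This gives (1) with $a=c_1$, $a'=P_1z^-$, $e=c_2$ and $e'=P_2z^-$, and the sort is deep. ∎

All three properties are decidable from the defining formulas. Discreteness is a first-order property, and the last proof is effective. Wideness asks for an infinite clique in a definable graph, which is decidable [15].

## 4 Theories with small stable models

Let $A$ be a finite set of atoms, and consider valuations of its variables. A number, vector or matrix is *small* if its entries are bounded in absolute value by $2^{\pi(|A|)}$. Here $|A|$ is the length of the encoding of $A$, and $\pi$ is a polynomial that depends only on $\mathcal S$.

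The *type* of a valuation consists of its domain and the atoms of $A$ that it satisfies. For a theory $\Gamma$ over $A$, whether $\langle h,t\rangle\models\Gamma$ depends only on the types of $h$ and $t$. This has two consequences.

- A stable model $t$ is *type-minimal*: no $h<t$ has the type of $t$.
- Call $t'$ a *substitute* for $t$ if both have the same type and, for each $h'<t'$, some $h<t$ has the type of $h'$. Every substitute for a stable model is a stable model.

We call $A$ *tame* if it satisfies one of the following conditions.

- **(T1)** The family of sorts used in $A$ is not wide.
- **(T2)** The family of sorts used in $A$ is not deep.
- **(T3)** All sorts used are scalar, and all atoms have arity at most two.
- **(T4)** All sorts used are scalar, and in each atom the variables of non-discrete sorts contribute a term of the form $0$, $ay$ or $y-y'$.

**Lemma 5.** *Let $A$ satisfy (T1). Then every type-minimal valuation is small.*

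*Proof.* Let $t\in\mathbb Z^n$ be type-minimal. Let $F$ contain the atoms whose variables are all defined in $t$. For each $X\in\mathit{dom}(t)$, add the defining inequalities of its domain. Also add $f(X)\le0$ and $g(X)\le0$ for each defining inequality $f(x)+g(y)\le c$ of its order. We regard these $f$ and $g$ as forms on $\mathbb Z^n$.

Lemma 1 gives $t=b+\sum_{i\le d}\lambda_ip_i$, and we may assume $\lambda_1\le\dots\le\lambda_d$. Every $b+\sum_i\mu_ip_i$ with $\mu_i\in\mathbb N$ is a valuation of the type of $t$. Choose a small integer $W\ge2$ such that, for all $f,g,c$ as above,

$$
|c|+|f(b)|+|g(b)|+\sum_i\bigl(|f(p_i)|+|g(p_i)|\bigr)<W .
$$

It suffices to show that $\lambda_j<W^{2j}$ for all $j$. Suppose that $j$ is the least index violating this. Put

$$
L=W^{2j-2},\qquad u=b+\sum_{i<j}\lambda_ip_i,\qquad v=\sum_{i\ge j}p_i,\qquad z=\sum_{i\ge j}\lambda_ip_i .
$$

Then $t=u+z$. We have $\lambda_i\le L$ for $i<j$ and $\lambda_i\ge W^2L$ for $i\ge j$. Hence

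$$
|f(u)+g(u)-c|<WL\qquad\text{and}\qquad |f(v)|\le W-1 .
$$

By Lemma 1(3), $f(z)$ has the sign of $f(v)$, and $|f(z)|\ge W^2L$ unless both vanish. The same holds for $g$. Write $u_X$ and $v_X$ for the parts of $u$ and $v$ that belong to the variable $X$. By Lemma 2, there are two cases.

*All orders are well partial orders.* Let $h=u+WLv$. Then

$$
f(h)+g(t)-c=\bigl(f(u)+g(u)-c\bigr)+WL\,f(v)+g(z).
$$

If the third summand is non-zero, it exceeds the sum of the other two in absolute value. If the second is non-zero, it exceeds the first in absolute value. So $(h(X),t(X))$ is generic for $(u_X,v_X)$, for every $X$.

The ray $u_X+iv_X$, $i\in\mathbb N$, lies in the domain of $X$. By (G2), it has an infinite subsequence in which every element forms a generic pair with every later one. In a well partial order, one of these pairs is related by $\preceq$. By (G1), $h(X)\preceq t(X)$.

*All converses are well partial orders.* Let $h=u+Nv$, with $N>\lambda_d$ sufficiently large. Then

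$$
f(t)+g(h)-c=\bigl(f(u)+g(u)-c\bigr)+f(z)+N\,g(v),
$$

so $(t(X),h(X))$ is generic for $(u_X,v_X)$. The same argument, applied to the converse order, gives $h(X)\preceq t(X)$.

In both cases $h\ne t$, because the $p_i$ are non-zero and lie in a common orthant. So $h<t$ has the type of $t$, a contradiction. ∎

In the other cases, stable models can be arbitrarily large, and we look for small substitutes. Haase et al. [14] show that a solvable integer program has a solution given by a small affine function of its right-hand side. Their functions may have exponentially many different denominators. We need a single small denominator.

**Lemma 6.** *Let $A$ satisfy (T2), (T3) or (T4). Then there is a small integer $\Lambda\ge1$ with the following property. Whenever $h<t$, some $\tilde h<t$ of the type of $h$ has the form $\tilde h=(Gt+g)/\Lambda$, for a small integer matrix $G$ and a small integer vector $g$.*

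*Proof.* Under (T2), apply Lemma 4(1) to each variable and take $\tilde h=h$.

Assume (T3) or (T4). Let $\Lambda$ be the product of the absolute values of all non-zero coefficients in $A$ and in the defining inequalities, with one copy of the latter for each variable.

On variables of discrete sorts, $h$ agrees with $t$ wherever it is defined. We substitute these values, and let $y$ be the vector of the remaining values of $h$. If there are none, we are done. Consider the following inequalities in the unknowns $y_i$, with $t$ as a parameter:

- the atoms whose variables are all defined in $h$;
- the defining inequalities of $y_i\preceq t_i$;
- $y_i\le t_i$, $y_i\ge t_i$ and $y_i\le0$.

Let $\Pi$ be the polyhedron given by those that $y$ satisfies and the complements of the others. Every integer point of $\Pi$ congruent to $y$ modulo $m$ yields a valuation strictly below $t$ with the type of $h$.

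As $\Pi$ lies in an orthant, it has a vertex $y^*$. This is the solution of a non-singular square system of tight constraints. Join two unknowns if both have non-zero coefficients in one of these equations. By non-singularity, a connected component with $s$ unknowns has exactly $s$ equations. Of these, $s-1$ form a spanning tree, and one remains.

Under (T3), the tree equations do not involve $t$. If the remaining equation does not either, then $y^*$ is small on this component by Cramer's rule. Otherwise, it reads $ay_i+a't_l=c$. Solving along the tree gives $y^*_j=\alpha_jt_l+\gamma_j$ with small $\alpha_j,\gamma_j$. The denominator of $\alpha_j$ divides a product of coefficients from distinct equations, and hence divides $\Lambda$.

Under (T4), the tree equations have the form $y_i-y_j=\ell(t)$, with integer affine functions $\ell$. Such equations alone are singular, so the remaining one has the form $ay_i=\ell(t)$. Thus each $y_j^*$ is an affine function of $t$ with small coefficients whose denominators divide $a$.

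In both cases, $y^*=Gt/\Lambda+\gamma$ for a small integer matrix $G$ and a small vector $\gamma$. Apply (F2) to $\{y'\mid y+my'\in\Pi\}$, which contains $0$. We get an integer point $\tilde y\in\Pi$ that is congruent to $y$ modulo $m$ and has small distance from $y^*$. Then $g=\Lambda\tilde y-Gt$ is a small integer vector. ∎

**Lemma 7.** *Let $A$ satisfy (T2), (T3) or (T4). Then every valuation $t$ has a small substitute.*

*Proof.* We form a set $F$ of inequalities in the coordinates of $t$. It contains the atoms whose variables are all defined in $t$, and the defining inequalities of the domains.

Next, consider every possible domain $\mathit{dom}(h)\subseteq\mathit{dom}(t)$ and every $G,g$ within the bounds of Lemma 6. Substitute $(Gt+g)/\Lambda$ for $h$ in the atoms over $\mathit{dom}(h)$, in the defining inequalities of $h(X)\preceq t(X)$, and in the comparisons $h(X)[i]\le t(X)[i]$ and $h(X)[i]\ge t(X)[i]$. Multiply by $\Lambda$ and add the results to $F$.

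All coefficients and constants of $F$ are small. Lemma 1 with modulus $m\Lambda$ gives a small $t'\equiv t\pmod{m\Lambda}$ that satisfies the same inequalities of $F$ as $t$. It is a valuation of the type of $t$.

Let $h'<t'$. By Lemma 6, we may assume $h'=(Gt'+g)/\Lambda$ without changing its type. Then $h=(Gt+g)/\Lambda$ is integral and congruent to $h'$ modulo $m$. The pairs $(h,t)$ and $(h',t')$ agree on all inequalities listed above. So $h<t$, and $h$ has the type of $h'$. ∎

A theory is *tame* if its variables can be partitioned into groups so that each atom lies within one group and the atoms of each group form a tame set.

**Theorem 1.** *Let $\mathcal S$ be a finite set of sorts. Then every consistent tame theory over $\mathcal S$ has a stable model of polynomial bit size, and consistency of tame theories is in $\Sigma_2^p$.*

*Proof.* Let $t$ be stable. Its restriction to each group is type-minimal, since otherwise $t$ would not be. By Lemmas 5 and 7, each restriction has a small substitute. Let $t'$ be their union.

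We check that $t'$ is a substitute for $t$. Let $h'<t'$. On groups where $h'$ equals $t'$, let $h$ equal $t$. On each other group, choose $h$ strictly below $t$ with the type of $h'$. Then $h<t$ has the type of $h'$. Hence $t'$ is a small stable model.

To decide consistency, guess a small model $t$. The existence of $h<t$ with $\langle h,t\rangle\models\Gamma$ is an NP question: guess the type of $h$, evaluate $\Gamma$, and verify by (F1) that some $h<t$ has this type. ∎

## 5 Logic programs with large stable models

We now encode $U(\varphi)$ by a normal program. One feature of $\mathrm{HT}_b$ needs care: a body atom holds in $\langle h,t\rangle$ only if it also holds in $t$. We therefore first rewrite $\varphi$ so that a single valuation, which gives all unknowns the same value, satisfies all equations and violates all clauses.

A *midpoint system* in unknowns $y_0,\dots,y_s$ consists of equations $y_i+y_j=2y_l$ and clauses $y_{i_1}<y_{j_1}\vee\dots\vee y_{i_k}<y_{j_k}$. An *$n$-solution* is a solution with $(y_0,y_1,y_2)=(0,1,n)$.

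**Lemma 8.** *Let $Q\ge1$ be a fixed integer. From $\varphi(x,\mathbf y)$, one can compute in polynomial time a midpoint system $\Psi$ and an integer $K\geq 1$ such that, for all integers $n\ge1$:*

1. *if $n\notin U(\varphi)$, then $\Psi$ has an $n$-solution over $\frac12\mathbb Z\cap[0,Kn]$;*
2. *if $\Psi$ has an $n$-solution over $\frac1Q\mathbb Z$, then $n\notin U(\varphi)$.*

*Proof.* Introduce $0/1$-valued unknowns for subformulas and replace negated inequalities by their complements. This turns $\varphi$ into a conjunction of disjunctions of inequalities, without changing $U(\varphi)$.

For each unknown $y$ other than $x$, add a new unknown $y'$, the conjuncts $y\ge0$ and $y'\ge0$, and the conjunctive normal form of $\bigvee_{0\le\rho<Q}y=Qy'+\rho$. The latter has constant size. Every solution over $\mathbb N$ extends to the new unknowns. In every solution over $\frac1Q\mathbb Z$, each $y$ is a natural number.

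Write each inequality as $\sigma\le\sigma'$, where both terms have non-negative coefficients and constants. Replace it by $Q\sigma<Q\sigma'+1$, which is equivalent over $\frac1Q\mathbb Z$. The bound of Lemma 1 is linear in the constants. So if the resulting formula is solvable over $\mathbb N$ for $x=n$, it has such a solution bounded by $K_0n$, where $K_0$ is computable in polynomial time.

Finally, compute all terms from $y_0=0$, $y_1=1$, $y_2=x$ and the other unknowns by polynomially many additions, using repeated doubling. Name each intermediate result by a new unknown, so that the clauses compare unknowns only. Replace each addition $u+u'=u''$ by $u+u'=2v$ and $u''+y_0=2v$, with $v$ new. This is $\Psi$, and the second claim holds by construction. A solution over $\mathbb N$ bounded by $K_0n$ gives the new unknowns values in $\frac12\mathbb Z\cap[0,Kn]$, for a suitable $K$ computable in polynomial time. ∎

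**Theorem 2.** *Let $\mathcal S$ be wide and deep. Then consistency of normal programs over $\mathcal S$ with atoms of arity at most three is NEXP-hard.*

*Moreover, for all large $\ell$, there is a consistent program $P_\ell$ of this kind, of size polynomial in $\ell$, such that every stable model has a coordinate of absolute value at least $2^{2^\ell}$.*

*Proof.* **The parameter.** Lemma 3, applied to a product of two sorts, gives an antichain $\{b+nv\mid n\in\mathbb N\}\subseteq D\times D'$. Choose $j$ with $v[j]\ne0$. Let $\kappa=|v[j]|$, and let $\varepsilon$ be the sign of $v[j]$. Let $X$ and $X'$ each be a pair of variables ranging over $D\times D'$, and let $\nu$ abbreviate the term $\varepsilon(X'[j]-b[j])$. Take the facts

$$
\nu\ge1\qquad X=b+\nu v\qquad \kappa(X'-b)=\nu v .\tag{2}
$$

Under (2), the value of $\nu$ is a positive integer that determines $X$ and $X'$. Call $n$ *admissible* if (2) can be satisfied with $\nu=n$. Every positive multiple of $\kappa$ is admissible. If $h\le t$ both satisfy (2), then $h(X)$ and $t(X)$ are comparable elements of the antichain. So $h$ and $t$ agree on $\nu$, $X$ and $X'$.

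**The program.** Take a deep sort, with $a,a',e,e',q$ as in (1). Choose $\iota$ with $q[\iota]>0$ and put $Q=2q[\iota]$. Given $\varphi$, let $\Psi$ and $K$ be as in Lemma 8. For each unknown $y_i$ of $\Psi$, take a variable $Y_i$ of the deep sort, and write $\eta_i$ for $Y_i[\iota]$. The program $P_\varphi$ consists of (2) and

$$
\mathit{def}(Y_i)\ \text{ for all } i\qquad \eta_1-\eta_0\le Q\qquad \eta_2-\eta_0\le Q\nu \tag{3}
$$
$$
\eta_i+\eta_j=2\eta_l\quad\text{for each equation } y_i+y_j=2y_l \text{ of }\Psi \tag{4}
$$
$$
w\leftarrow\eta_1-\eta_0\le Q-1\qquad w\leftarrow\eta_2-\eta_0\le Q\nu-1 \tag{5}
$$
$$
w\leftarrow\eta_{j_1}\le\eta_{i_1},\dots,\eta_{j_k}\le\eta_{i_k}\quad\text{for each clause } y_{i_1}<y_{j_1}\vee\dots\vee y_{i_k}<y_{j_k}\text{ of }\Psi \tag{6}
$$
$$
Y_i=e+2K\nu e'\leftarrow w\ \text{ for all } i\qquad \bot\leftarrow\neg w .\tag{7}
$$

All atoms have arity at most three.

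For admissible $n$, let $t_n$ satisfy (2) with $\nu=n$, make $w$ true, and give every $Y_i$ the value $e+2Kne'$. This value lies in the domain by (1). All $\eta_i$ are equal in $t_n$, so $t_n$ satisfies (3), (4), and every body atom in (5) and (6). By (2) and (7), the $t_n$ are exactly the models of $P_\varphi$. We claim that

$$
t_n\text{ is stable}\quad\text{iff}\quad n\in U(\varphi).\tag{8}
$$

Suppose that $h<t_n$ and $\langle h,t_n\rangle\models P_\varphi$. Then $h$ agrees with $t_n$ on $X$ and $X'$, and it defines all $Y_i$. It does not satisfy $w$, since otherwise (7) would give $h=t_n$. All body atoms of (5) and (6) hold in $t_n$, so each of these rules has a body atom that fails in $h$. With (3), this gives $\eta_1-\eta_0=Q$ and $\eta_2-\eta_0=Qn$ in $h$. By (4) and (6), the values $y_i=(\eta_i-\eta_0)/Q$ in $h$ form an $n$-solution of $\Psi$ over $\frac1Q\mathbb Z$. Hence $n\notin U(\varphi)$.

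Conversely, let $n\notin U(\varphi)$, and take an $n$-solution over $\frac12\mathbb Z\cap[0,Kn]$. Put $M=2Kn$. Let $h$ agree with $t_n$ on $X$ and $X'$, leave $w$ undefined, and set

$$
h(Y_i)=a+Ma'+2y_iq .
$$

By (1), $h<t_n$. In $h$ we have $\eta_i-\eta_0=Qy_i$. So $h$ satisfies (2)–(4) and no body in (5) or (6). The bodies in (7) fail in $\langle h,t_n\rangle$. Thus $\langle h,t_n\rangle\models P_\varphi$, which proves (8).

**Hardness.** Given $\varphi(x,\mathbf y)$, let $\varphi'$ be

$$
\kappa x'<x\le\kappa x'+\kappa\ \wedge\ \varphi(x',\mathbf y),
$$

where $x'$ is a further unknown. For $n\ge1$, we have $n\in U(\varphi')$ iff $\lceil n/\kappa\rceil-1\in U(\varphi)$. Positive multiples of $\kappa$ are admissible, so by (8) the program $P_{\varphi'}$ is consistent iff $U(\varphi)\neq\emptyset$. Now apply (F3).

**Large models.** Let $\varphi_\ell$ state that $x=0$, or that $x=du+\rho$ with $0<\rho<d<2^{\ell+1}$. The product is expressed in the standard way [13]: write $d=\sum_{i\le\ell}2^i\beta_i$ and $du=\sum_{i\le\ell}2^iu_i$, where each $(\beta_i,u_i)$ equals $(0,0)$ or $(1,u)$. Then $\varphi_\ell$ has polynomial size, and $U(\varphi_\ell)$ consists of the positive common multiples of $1,\dots,2^{\ell+1}-1$.

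Since $\operatorname{lcm}(1,\dots,N)\ge2^N$ for $N\ge7$ [20], every stable model of the consistent program $P_\ell=P_{\varphi_\ell'}$ has $\nu\ge2^{2^{\ell+1}-1}$ when $\ell\geq 2$. For large $\ell$, this gives $|X'[j]|\ge2^{2^\ell}$. ∎

## 6 A trichotomy for ordered domains

It remains to separate NP from $\Sigma_2^p$. Two comparable values suffice for saturation, even without disjunction.

**Proposition 1.** *Let $\mathcal S$ not be discrete. Then consistency of normal programs over $\mathcal S$ with atoms of arity at most two is $\Sigma_2^p$-hard.*

*Proof.* Take distinct values $d\preceq d'$ and a coordinate $\iota$ in which they differ. Consider a quantified Boolean formula $\exists\mathbf p\,\forall\mathbf u\,\theta$, with $\theta$ in disjunctive normal form. For each $u_l$, take variables $Y_l,Y_l'$ of the sort of $d$. Translate the literals $p_i$, $\neg p_i$, $u_l$, $\neg u_l$ to the atoms

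$$
p_i,\qquad \bar p_i,\qquad Y_l[\iota]\le Y'_l[\iota],\qquad Y'_l[\iota]\le Y_l[\iota],
$$

where $\bar p_i$ is a new propositional variable. The program has a rule $w\leftarrow T$ for each translated disjunct $T$ of $\theta$. For all $i$ and all $Y$ among the $Y_l,Y_l'$, it also has

$$
p_i\leftarrow\neg\bar p_i\qquad \bar p_i\leftarrow\neg p_i\qquad \mathit{def}(Y)\qquad Y=d'\leftarrow w\qquad\bot\leftarrow\neg w .
$$

A stable model contains exactly one of $p_i$ and $\bar p_i$, contains $w$, and gives every $Y$ the value $d'$. So there is one candidate $t_\sigma$ for each assignment $\sigma$ to $\mathbf p$. It satisfies all comparisons.

Suppose that $h<t_\sigma$ and that $\langle h,t_\sigma\rangle$ satisfies the program. Then $h$ retains the chosen $p_i$ and $\bar p_i$, defines all $Y$, and lacks $w$. For each $l$, at least one of the two comparisons holds in $h$. Assign $u_l$ accordingly. No disjunct of $\theta$ is then true, since otherwise $h$ would contain $w$.

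Conversely, suppose that an assignment to $\mathbf u$ falsifies $\theta$ under $\sigma$. Give each $(Y_l,Y_l')$ the value $(d,d')$ or $(d',d)$, so that only the comparison for the true literal holds, and drop $w$. This yields such an $h$. Hence $t_\sigma$ is stable iff $\forall\mathbf u\,\theta$ holds under $\sigma$. ∎

We can now state the classification.

**Theorem 3.** *Let $\mathcal S$ be a finite set of Presburger-definable sorts, and let $k\in\{2,3,\dots,\infty\}$. If $k=2$, assume that all sorts are scalar.*

*Then consistency of ground normal programs over $\mathcal S$ with linear atoms of arity at most $k$ is*

1. *NP-complete, if $\mathcal S$ is discrete;*
2. *NEXP-complete, if $\mathcal S$ is wide and deep and $k\ge3$;*
3. *$\Sigma_2^p$-complete in all other cases.*

*For arbitrary theories, the first case becomes $\Sigma_2^p$-complete and the others are unchanged. Consistent theories have stable models of polynomial bit size in the first and third cases, and need not have them in the second.*

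*Proof.* Consistency is always expressed by a sentence $\exists t\,\forall h\,(\dots)$ of Presburger arithmetic of polynomial size. One uses $0/1$ variables for definedness and unfolds the satisfaction relation, which increases the size at most quadratically. So consistency is in NEXP by (F3), and Theorem 2 completes the second case.

Outside the second case, (T1), (T2) or (T3) holds, so Theorem 1 gives small stable models and membership in $\Sigma_2^p$. Proposition 1 completes the third case. For arbitrary theories, $\Sigma_2^p$-hardness already holds for propositional disjunctive programs [8].

Finally, consider a normal program over a discrete $\mathcal S$, and guess a small model $t$. Each $h\le t$ is the restriction of $t$ to a set $V$ of variables. An atom holds in $\langle h,t\rangle$ iff it holds in $t$ and its variables are in $V$. So the rules whose bodies hold in $t$ act as definite Horn clauses on $V$, and $t$ is stable iff their least solution is $\mathit{dom}(t)$. This can be tested in polynomial time. NP-hardness is inherited from propositional normal programs [7]. ∎

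## 7 Consequences for hybrid ASP systems

In [1], *clingcon* and *flingo* use discrete integer sorts. The system *clingo*[DL] uses $(\mathbb Z,\le)$ together with axioms that make all defined values non-negative. These axioms constrain both $h$ and $t$, so they amount to using the sort $(\mathbb N,\le)$. For normal programs, Theorem 3 gives the following completeness results.

| Sorts | Arity two | Arity three or more |
|---|---|---|
| $(\mathbb Z,\mathit{id})$ or $(\mathbb N,\mathit{id})$ | NP | NP |
| $(\mathbb N,\le)$ | $\Sigma_2^p$ | $\Sigma_2^p$ |
| $(\mathbb Z,\mathit{id})$ with a non-trivial finite chain | $\Sigma_2^p$ | $\Sigma_2^p$ |
| $(\mathbb N,\le)$ with $(\mathbb Z,\mathit{id})$ or $(\mathbb N,\mathit{id})$ | $\Sigma_2^p$ | NEXP |
| $(\mathbb N,\le)$ with $(\mathbb N,\ge)$ | $\Sigma_2^p$ | NEXP |
| $(\mathbb Z,\le)$ | $\Sigma_2^p$ | NEXP |

In the fourth row, a single unordered variable $x$ suffices for NEXP-hardness: in the proof of Theorem 2, replace (2) by $x\ge1$ and let $\nu=x$. The last row shows that, for linear constraints, dropping the non-negativity axioms raises the complexity from $\Sigma_2^p$ to NEXP.

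**External atoms.** So far, all atoms have been founded. Following [1], an atom $c$ is made *external* by the axiom $c\vee\overline c$. For a normal program $P$, let $P^{\mathit{ext}}$ result from adding this axiom for every non-propositional atom in a rule body.

**Proposition 2.** *Let all orders in $\mathcal S$ be well-founded. Then deciding consistency of $P^{\mathit{ext}}$ for normal programs $P$ over $\mathcal S$ is NP-complete.*

*Proof.* For a model $t$ of $P^{\mathit{ext}}$, let $\mathit{Der}(t)$ be the least set of atoms with two properties. For each external $c$, it contains whichever of $c,\overline c$ holds in $t$. It also contains the head of each rule whose body holds in $t$ and whose unnegated propositional body atoms are in $\mathit{Der}(t)$.

If $\langle h,t\rangle\models P^{\mathit{ext}}$, then $h$ satisfies $\mathit{Der}(t)$, by induction. Conversely, if $h$ is the restriction of $t$ to the variables of $\mathit{Der}(t)$, then $\langle h,t\rangle\models P^{\mathit{ext}}$. So a stable model $t$ is *supported*, meaning that all its defined variables occur in $\mathit{Der}(t)$.

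Now let $t$ be any supported model. By well-foundedness, there is a minimal $t'\le t$ that satisfies $\mathit{Der}(t)$. It has the domain of $t$ and agrees with $t$ on all body atoms. Since $t$ is supported, the head of every rule whose body holds in $t$ is in $\mathit{Der}(t)$. So $t'$ is a model with $\mathit{Der}(t')=\mathit{Der}(t)$, and it is stable by minimality.

Thus $P^{\mathit{ext}}$ is consistent iff it has a supported model. Being a supported model is a polynomial-time property of the type, so the problem is in NP by (F1). Hardness is again propositional. ∎

**The founded semantics for difference constraints.** By [1, Theorem 2], the *clingo*[DL]-stable models of a normal program $P$ with difference constraints are the stable models of $P^{\mathit{ext}}$ over $(\mathbb N,\le)$. The *founded models* proposed in [1] are the stable models of $P$ itself. A translation from the first semantics to the second is given there. An efficient translation in the other direction is unlikely to exist.

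**Corollary 1.** *For normal programs with difference constraints, existence of a founded model is $\Sigma_2^p$-complete, and existence of a clingo[DL]-stable model is NP-complete.*

*Proof.* Theorem 3 and Proposition 2 give everything except $\Sigma_2^p$-hardness with difference constraints alone. In the proof of Proposition 1, add a variable $o$, replace $\mathit{def}(Y)$ by $o-Y\le0$, and replace $Y=d'$ by $Y-o=1$. The candidates now have $o=c$ and $Y=c+1$ for some $c\ge0$. If $\theta$ can be falsified under $\sigma$, the values $d=c$ and $d'=c+1$ refute every candidate for $\sigma$. Otherwise, the candidate with $c=0$ is stable, because $o$ cannot decrease. ∎

**Limits of integration.** Consider theories over discrete integer sorts and $(\mathbb N,\le)$. By Theorem 1, each of the following restrictions keeps consistency in $\Sigma_2^p$.

1. No atom mixes ordered and unordered variables. This covers the framework of [1, Section 6], even with arbitrary linear atoms.
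2. Atoms mix sorts freely but have at most two variables.
3. Ordered variables enter atoms only as $ay$ or $y-y'$. This allows arbitrary *clingcon* constraints, along with difference constraints whose bounds are linear terms in *clingcon* variables.

For unrestricted mixing, Theorem 2 gives two obstacles that need no complexity assumption. First, $\mathrm{NP}\ne\mathrm{NEXP}$ by the nondeterministic time hierarchy theorem. So no polynomial-time translation into a formalism with an NP consistency problem can preserve consistency. Second, by Theorem 1, no tame theories of polynomial size over a fixed finite set of sorts have the stable models of the programs $P_\ell$, even after projecting away auxiliary variables.

## 8 Conclusion

For every fixed finite family of Presburger-definable ordered domains, consistency of ground normal programs with linear constraints is complete for NP, $\Sigma_2^p$ or NEXP. Decidable conditions on the orders tell which. The NEXP case arises exactly when an infinite antichain can hold a parameter fixed and unbounded down-sets let minimization quantify over integers.

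For the sorts of *clingcon*, *flingo* and *clingo*[DL], NEXP-hardness needs mixed sorts, atoms with at least three variables, and founded body atoms. Removing any one of these brings normal programs back into $\Sigma_2^p$. The classification does not cover atoms of arity two over non-scalar sorts, orders outside Presburger arithmetic, or non-ground programs.

## References

[1] P. Cabalar, J. Fandinno, N. Rühling, T. Schaub, S. Schellhorn, P. Wanko. Bound-founded semantics for answer set programming with difference constraints: Preliminary report. arXiv:2607.21201, 2026.

[2] P. Cabalar, J. Fandinno, T. Schaub, S. Schellhorn. Lower bound founded logic of here-and-there. *JELIA*, 2019.

[3] R. Aziz, G. Chu, P. Stuckey. Stable model semantics for founded bounds. *Theory and Practice of Logic Programming* 13, 2013.

[4] M. Banbara, B. Kaufmann, M. Ostrowski, T. Schaub. Clingcon: The next generation. *Theory and Practice of Logic Programming* 17, 2017.

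[5] P. Cabalar, J. Fandinno, T. Schaub, P. Wanko. flingo: Instilling ASP expressiveness into linear integer constraints. arXiv:2602.09620, 2026.

[6] T. Janhunen, R. Kaminski, M. Ostrowski, T. Schaub, S. Schellhorn, P. Wanko. Clingo goes linear constraints over reals and integers. *Theory and Practice of Logic Programming* 17, 2017.

[7] V. Marek, M. Truszczyński. Autoepistemic logic. *Journal of the ACM* 38, 1991.

[8] T. Eiter, G. Gottlob. On the computational cost of disjunctive logic programming: Propositional case. *Annals of Mathematics and Artificial Intelligence* 15, 1995.

[9] W. Faber, G. Pfeifer, N. Leone. Semantics and complexity of recursive aggregates in answer set programming. *Artificial Intelligence* 175, 2011.

[10] P. Cabalar, J. Fandinno, T. Schaub, P. Wanko. Strong equivalence in answer set programming with constraints. arXiv:2502.04302, 2025.

[11] M. Kaminski, B. Cuenca Grau, E. Kostylev, I. Horrocks. Complexity and expressive power of disjunction and negation in limit Datalog. *AAAI*, 2020.

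[12] E. Grädel. Dominoes and the complexity of subclasses of logical theories. *Annals of Pure and Applied Logic* 43, 1989.

[13] C. Haase. Subclasses of Presburger arithmetic and the weak EXP hierarchy. *CSL-LICS*, 2014. arXiv:1401.5266.

[14] C. Haase, S. N. Krishna, K. Madnani, O. S. Mishra, G. Zetzsche. An efficient quantifier elimination procedure for Presburger arithmetic. *ICALP*, 2024. arXiv:2405.01183.

[15] P. Bergsträßer, M. Ganardi, A. W. Lin, G. Zetzsche. Ramsey quantifiers in linear arithmetics. *POPL*, 2024. arXiv:2311.04031.

[16] S. Ginsburg, E. Spanier. Semigroups, Presburger formulas, and languages. *Pacific Journal of Mathematics* 16, 1966.

[17] I. Borosh, L. Treybig. Bounds on positive integral solutions of linear Diophantine equations. *Proceedings of the AMS* 55, 1976.

[18] W. Cook, A. Gerards, A. Schrijver, É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming* 34, 1986.

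[19] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[20] M. Nair. On Chebyshev-type inequalities for primes. *American Mathematical Monthly* 89, 1982.
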